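\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\tr{{\rm tr\,}}
\def\Im{{\rm Im\,}}
\def\Nc{{\cal N}}
\def\Sc{{\cal S}}
\def\Kc{{\cal K}}
\def\Gc{{\cal G}}
\def\Cp{{\mathbb C}^+}
\allowdisplaybreaks

\begin{document}
\title{Asymptotically Best Invariant Predictors in Balanced Multivariate Nested-Error Regression Models with Many Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We predict a linear combination of the means of a small area in the normal multivariate nested-error regression model, when the number $k$ of responses may be proportional to the number of areas and both covariance components are unknown. We assume bounded area sample sizes, covariates common to all responses, a `between' covariance bounded by a multiple of the `within' covariance, and $k$ at most a fixed fraction, less than one, of the within degrees of freedom. A predictor computable in polynomial time is constructed for areas of small leverage whose sample size is shared by a positive fraction of the areas. In balanced designs whose covariates include their area means, its mean squared error (MSE) is asymptotically the smallest among all predictors that are invariant under linear changes of the auxiliary responses, and the limit is found explicitly. In unbalanced designs optimality remains open, but the predictor is asymptotically no worse than the univariate EBLUP, and it is strictly better whenever the auxiliary responses would help with known covariances. We also give an asymptotically unbiased MSE estimator and, when the MSE with known covariances is not negligible, a confidence interval with asymptotically exact coverage.
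\end{abstract}

\section{Introduction}

The nested-error regression model of Battese, Harter and Fuller (1988) lets a small area borrow strength from other areas. Its multivariate version also lets one response borrow strength from the others. The empirical best linear unbiased predictor (EBLUP) in this model has been studied by Fuller and Harter (1987), Datta, Day and Basawa (1999), Ito and Kubokawa (2018) and Acero, Morales and Molina (2026), with the number $k$ of responses fixed while the number $m$ of areas grows.

\medskip
If the covariance components $\Psi$ and $\Sigma$ are known, further responses can only help. If they are estimated, this is no longer so. In the simulations of Ito and Kubokawa (2018), the multivariate EBLUP lost to the univariate one in some areas when the correlation was weak, and it did relatively worse as $k$ went from two to three. They attributed this to the error in the estimated covariance matrices. The effect becomes severe for large $k$: in the balanced model, the EBLUP with untruncated moment estimators is worse than the sample mean at every $(\Psi,\Sigma)$ once $m/2\le k\le m-2$; see (\ref{eqn:plug}). It is then natural to ask how much of the gain from the other responses can be recovered, and by which predictor.

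\medskip
We study this question for a given linear combination $\ell^\top\theta_a$ of the means of area $a$, allowing $k$ to be proportional to $m$. Our assumptions are normality, common covariates, bounded area sizes, bounded $\Sigma^{-1}\Psi$, and $k$ at most a fixed fraction, less than one, of the within degrees of freedom. The area must have small leverage and a sample size that is not rare.

The main result, Theorem \ref{thm:opt}, concerns balanced designs whose covariates include their area means. One data-driven predictor is shown to be asymptotically as good as every invariant predictor, at every parameter value and for every $\ell$. The optimal MSE is given by an explicit integral. It exceeds the MSE with known covariances exactly when $k/m$ does not vanish and the other responses are useful.

In unbalanced designs we do not prove optimality. We do show that the same predictor is asymptotically no worse than the univariate EBLUP, and that it gains at least a constant times the square of the gain available with known covariances. In both cases its MSE can be estimated and used for a confidence interval.

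\medskip
Shrinkage of vector observations goes back to Efron and Morris (1972), and Hayes and Hill (1981) proposed `bending' the sample canonical roots to improve a selection index. In high dimensions, Ledoit and P\'ech\'e (2011) found the optimal eigenvalue shrinkage of a sample covariance matrix. Fan and Johnstone (2019) described the spectra of estimated covariance components, and Xie and Johnstone (2026) derived shrinkage estimators of these matrices. The closest prediction result is that of Gavish, Leeb and Romanov (2022). They consider a signal of fixed rank with an estimated noise covariance, and minimize the total squared error within a family of singular value shrinkers. Polynomial rules related to ours appear in Semerjian (2024) for matrix denoising and in Lu, Goodhill and Hu (2026) for linear regression. The latter paper, like arXiv:2612.42617, takes the best spectral rule as its benchmark.

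Our benchmark is not restricted to spectral rules. When a whole matrix is estimated, equivariance itself forces the estimator to keep the sample eigenvectors. When a vector $\ell$ is singled out it does not, since an invariant predictor may depend arbitrarily on the $k$ coordinates of $\ell$ in the sample canonical basis. The main step of the paper is to show that such dependence is asymptotically useless. A second difficulty is that the target is never observed and $\Sigma\ell$ cannot be estimated consistently, so that neither cross-validation nor the usual Stein risk estimate applies directly.

\medskip
Section \ref{sec:pred} constructs the predictor. Section \ref{sec:mse} evaluates its MSE and states the optimality theorem. Section \ref{sec:ci} treats MSE estimation and the confidence interval. Section \ref{sec:proof} contains the proofs.

\section{Prediction with Many Responses}
\label{sec:pred}

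For $i=1,\ldots,m$ and $j=1,\ldots,n_i$, we observe $y_{ij}\in\mathbb R^k$ and fixed covariates $x_{ij}\in\mathbb R^s$ with
\begin{equation}
y_{ij}=B^\top x_{ij}+v_i+\varepsilon_{ij}.
\label{eqn:model}
\end{equation}
The errors $\varepsilon_{ij}$ are independent $\Nc_k(0,\Sigma)$ vectors with $\Sigma>0$, and they are independent of the random effects. Let $N=\sum_in_i$, $\bar n=\max_in_i$ and $\theta_a=B^\top\bar x_a+v_a$. Fix $\ell\ne0$ and put $\sigma^2=\ell^\top\Sigma\ell$. Since $\theta_a=\bar y_a-\bar\varepsilon_a$, it suffices to predict the sampling error $\ell^\top\bar\varepsilon_a$.

\medskip
We first reduce the data. Call the set of areas with $n_i=g$ the class $g$, for $g=1,\ldots,\bar n$. Let the $m_g$ columns of $\Gamma_g$ be an orthonormal basis of the vectors, indexed by this class, that are orthogonal to the area means of all covariates. Define the $m_g\times k$ matrix
$$
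Y_g=\sqrt g\,\Gamma_g^\top(\bar y_i^\top)_{i:\,n_i=g}.
$$
Write $\xi_a^\top$ for the row of $\Gamma_g$ that belongs to area $a$, and $h_a=1-|\xi_a|^2$ for its leverage. Let $Y_0$ be the $\nu\times k$ matrix of a complete set of orthonormal contrasts orthogonal to the area indicators and the covariates. Thus $\nu\ge N-m-s$ is the within degrees of freedom.

Stack $Y_0,Y_1,\ldots,Y_{\bar n}$ into a matrix $Y$. Then $Y=\Theta+{\cal E}$, where $\Theta$ comes from the random effects and vanishes on block $0$, and ${\cal E}$ has independent $\Nc_k(0,\Sigma)$ rows. Put
$$
y=Y\ell,\qquad e={\cal E}\ell,\qquad S_g=Y_g^\top Y_g,\qquad \hat\sigma^2=\ell^\top S_0\ell/\nu .
$$
A subscript $g$ on $y$ or $e$ selects the $g$-th block. Let $Q_g$ be the coordinate projection on that block, and let $P=Y(Y^\top Y)^{-1}Y^\top$.

\medskip
For a word $w=(w_1,\ldots,w_r)$ with letters in $\{1,\ldots,\bar n\}$, define
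$$
A_w=PQ_{w_1}PQ_{w_2}\cdots PQ_{w_r},\qquad t_{g,w}=\tr\{Q_gA_w(I-P)\},
$$
with $A_\emptyset=I$. The subwords $w_{<j}$, $w_{\ge j}$ and $w_{>j}$ have their obvious meanings. We predict $e_g$ by a combination
$$
\tilde e_g(c)=\sum_{|w|\le p}c_w\,(A_wy)_g,\qquad p=\lfloor\sqrt{\log m}\rfloor .
$$
The empty word alone gives univariate shrinkage, and the longer words bring in the other responses.

To choose $c$ we need the inner products $\kappa_{g,w}=e^\top Q_gA_wy$. Stein's identity will give
\begin{equation}
\kappa_{g,w}\approx\sigma^2\tr(Q_gA_w)+\sum_{j=1}^r\eta_{w_{\ge j}}\,t_{g,w_{<j}},\qquad
\eta_w=\ell^\top\Sigma(Y^\top Y)^{-1}Y^\top A_wy .
\label{eqn:approx}
\end{equation}
The $\eta_w$ are unknown, but they do not depend on $g$. For $g=0$ the left side is observed, because $e_0=y_0$. We therefore set
\begin{equation}
\hat\kappa_{g,w}=\hat\sigma^2\tr(Q_gA_w)+\sum_{j=1}^r\hat\eta_{w_{\ge j}}\,t_{g,w_{<j}},
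\label{eqn:kh}
\end{equation}
where the $\hat\eta_w$, $w\ne\emptyset$, are found in order of length from the equations $\hat\kappa_{0,w}=y^\top Q_0A_wy$. This system is triangular, with diagonal coefficient $t_{0,\emptyset}\ge\nu-k$. The loss $L_g(c)=|\tilde e_g(c)-e_g|^2$ is then estimated by
$$
\hat L_g(c)=|\tilde e_g(c)|^2-2\sum_{|w|\le p}c_w\hat\kappa_{g,w}+m_g\hat\sigma^2 .
$$
Let $\hat c_g$ be the shortest minimizer of this convex quadratic over $|c|\le m^{1/4}$, and put $\hat e_g=\tilde e_g(\hat c_g)$. For an area $a$ in class $g$, the proposed predictor of $\ell^\top\theta_a$ is
\begin{equation}
\hat\mu_a=\ell^\top\bar y_a-g^{-1/2}\xi_a^\top\hat e_g .
\label{eqn:pred}
\end{equation}
There are only $m^{o(1)}$ words, so $\hat\mu_a$ is computable in polynomial time.

\medskip
The design, $k$, $\ell$, $a$ and the parameters may all vary with $m$. The constants $c_0,c_1>0$ in the following conditions are fixed.

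(A1)\ $m\to\infty$, $s$ and $\bar n$ are bounded, $\nu\ge c_0m$, and $k\le(1-c_0)\nu$.

(A2)\ The $v_i$ are independent $\Nc_k(0,\Psi)$ vectors with $0\le\Psi\le c_1\Sigma$.

(A3)\ The class $g=n_a$ of area $a$ has $m_g\ge c_0m$, and $h_a\to0$.

\medskip
The first theorem does not require the random effects to be normal or independent.

\begin{thm}
\label{thm:oracle}
Assume {\rm (A1)} and $E(\ell^\top v_i)^2\le c_1\sigma^2$ for all $i$. Then, for every class $g$,
$$
E\sup_{|c|\le m^{1/4}}|\hat L_g(c)-L_g(c)|\le\sigma^2m^{3/4+o(1)} .
$$
Consequently, $E|\hat e_g-e_g|^2\le E\min_{|c|\le m^{1/4}}L_g(c)+\sigma^2m^{3/4+o(1)}$.
\end{thm}

\section{Evaluation of the MSE and Optimality}
\label{sec:mse}

We measure a predictor $\mu$ of $\ell^\top\theta_a$ by its MSE relative to that of the sample mean,
$$
r(\mu)=n_a\sigma^{-2}E(\mu-\ell^\top\theta_a)^2 .
$$
Let $\Lambda=\Sigma+n_a\Psi$ and
$$
q=\ell^\top\Sigma\Lambda^{-1}\Sigma\ell/\sigma^2,\qquad q^u=\sigma^2/\ell^\top\Lambda\ell .
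$$
Under (A2), with all parameters known, the best predictor has $r=1-q$. The best predictor based on the scalars $\ell^\top y_{ij}$ alone has $r=1-q^u$, so this is a lower bound for the univariate EBLUP. The difference $q-q^u\ge0$ is the gain from the other responses when the covariances are known.

The usual EBLUP replaces $\Sigma$ and $\Lambda$ by their estimates. With the untruncated moment estimators $S_0/\nu$ and $S_g/m_g$, it predicts $e_g$ by $\delta^{\rm pl}=(m_g/\nu)Y_gS_g^{-1}S_0\ell$. For $k\le m_g-2$, Wishart moments give
\begin{equation}
{E|\delta^{\rm pl}-e_g|^2\over m_g\sigma^2}=1-2q+{m_g\{(\nu+1)q+\tr(\Sigma\Lambda^{-1})\}\over\nu(m_g-k-1)} .
\label{eqn:plug}
\end{equation}
This exceeds one at every $(\Psi,\Sigma)$ when $k\ge m_g/2$. The next theorem shows that (\ref{eqn:pred}) has no such defect.

\begin{thm}
\label{thm:safe}
Assume {\rm (A1)--(A3)}.

{\rm (1)}\ There is a constant $c>0$, depending only on $c_0$, $c_1$ and the bound on $\bar n$, such that
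$$
r(\hat\mu_a)\le1-q^u-c\,(q-q^u)^2+o(1).
$$

{\rm (2)}\ If $k/m\to0$, then $r(\hat\mu_a)=1-q+o(1)$.
\end{thm}

We call a predictor of $\ell^\top\theta_a$ {\it invariant} if it has the following two properties.
\begin{itemize}
\item For every $B_1$, replacing all $y_{ij}$ by $y_{ij}+B_1^\top x_{ij}$ adds $\ell^\top B_1^\top\bar x_a$ to it.
\item For every nonsingular $G$ with $G\ell=\ell$, replacing all $y_{ij}$ by $G^\top y_{ij}$ leaves it unchanged.
\end{itemize}
The second property says that the prediction does not depend on the linear coordinates in which the auxiliary responses are recorded. No linearity or smoothness is required. The class contains $\hat\mu_a$, the univariate EBLUP, the multivariate EBLUPs based on ML or REML, and all rules that bend the canonical roots. It does not contain rules tied to a coordinate system, such as sparse estimators or the Euclidean eigenvalue truncation of Ito and Kubokawa (2018).

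Let $r^*$ be the infimum of $r(\mu)$ over all invariant predictors, taken separately at each parameter value. A competitor may therefore be tuned to the true $(\Psi,\Sigma)$. We add one condition.

\medskip
(A4)\ All $n_i$ equal $n$, and the column space of the $N\times s$ covariate matrix is closed under averaging within areas.

\medskip
The second part of (A4) holds for area-level covariates, and for unit-level covariates if their area means are included as well.

Let $\lambda_1,\ldots,\lambda_k\ge1$ be the eigenvalues of $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$. Let $\ell_1,\ldots,\ell_k$ be the coordinates of the unit vector $\Sigma^{1/2}\ell/\sigma$ in the corresponding eigenbasis. Every sequence of models has a subsequence along which $n$ is fixed and, weakly,
\begin{equation}
k/m\to\gamma,\qquad k^{-1}\sum_r\delta_{\lambda_r}\to F,\qquad\sum_r\ell_r^2\delta_{\lambda_r}\to F_\ell .
\label{eqn:lim}
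\end{equation}
For $z$ in the upper half-plane $\Cp$, let $\omega=\omega(z)$ be the solution in $\Cp$ of
\begin{equation}
z\Big\{n-1+\gamma\int{\omega\over\lambda-\omega}F(d\lambda)\Big\}=\omega\Big\{1-\gamma\int{\lambda\over\lambda-\omega}F(d\lambda)\Big\}.
\label{eqn:omega}
\end{equation}
By Lemma \ref{lem:spec}, it is unique and extends continuously to $x\in(0,\infty)$; for $\gamma=0$ it is $(n-1)z$. Put $\Sc=\{x>0:\Im\omega(x)>0\}$ and, with $\omega=\omega(x)$,
\begin{equation}
\Gc={n-\gamma\over\pi}\int_\Sc{\Im\omega\over|x+\omega|^2}\Big\{\min_{\beta\in\mathbb R}\int\Big(\beta-{1\over\lambda}\Big)^2{\lambda(x\lambda+|\omega|^2)\over|\lambda-\omega|^2}F_\ell(d\lambda)\Big\}dx .
\label{eqn:G}
\end{equation}

\begin{thm}
\label{thm:opt}
Assume {\rm (A1)--(A4)}. Then
$$
r(\hat\mu_a)=r^*+o(1).
$$
Under {\rm (\ref{eqn:lim})}, both sides converge to $1-\int\lambda^{-1}F_\ell(d\lambda)+\Gc$. Moreover, $\Gc>0$ if and only if $\gamma>0$ and $F_\ell$ is not a point mass.
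\end{thm}

The first two terms of the limit equal $\lim(1-q)$. Thus $\Gc$ is the exact cost to an invariant predictor of not knowing the covariance components. The measure $F_\ell$ is a point mass exactly when $q-q^u\to0$. Hence, when $\gamma>0$ and the other responses are useful, part of their benefit is always lost, and by Theorem \ref{thm:safe} part is always recovered. The minimizer $\beta$ in (\ref{eqn:G}) is the best shrinkage factor at the root $x$ of $S_0^{-1}S_n$. It involves $F_\ell$, so the best bending of the roots depends on the target.

\section{MSE Estimation and Confidence Interval}
\label{sec:ci}

The criterion that selected the predictor also estimates its error. For $g=n_a$, define
$$
{\rm mse}_a=g^{-1}\max\{0,\ h_a\hat\sigma^2+(1-h_a)\hat L_g(\hat c_g)/m_g\},
$$
and let $z_{\alpha/2}$ be the upper $\alpha/2$ point of the standard normal distribution. The design need not be balanced.

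\begin{thm}
\label{thm:ci}
Assume {\rm (A1)--(A3)}. Then
$$
|E[{\rm mse}_a]-E(\hat\mu_a-\ell^\top\theta_a)^2|\le\sigma^2m^{-1/4+o(1)} .
$$
If also $\liminf(1-q)>0$, then
$$
\Pr\big(|\hat\mu_a-\ell^\top\theta_a|\le z_{\alpha/2}\sqrt{{\rm mse}_a}\big)\to1-\alpha .
$$
\end{thm}

These are first-order statements. Unlike the second-order results of Ito and Kubokawa (2018), they remain valid when $k$ is proportional to $m$.

\section{Proofs}
\label{sec:proof}

A linear change of the responses and a rescaling of $\ell$ allow us to take $\Sigma=I$ and $|\ell|=\sigma=1$. Under (A2) we also take $\Lambda$ diagonal. The letter $C$ denotes constants, and $\Vert\cdot\Vert_F$ is the Frobenius norm. We use the standard facts that the extreme eigenvalues of $S_0/m$ stay in a compact subset of $(0,\infty)$ with probability tending to one, and that they and their reciprocals have bounded moments of each fixed order. The same holds for $S_g/m$ when $c_0m\le m_g$ and $k\le m_g/2$. The largest eigenvalue of $Y^\top Y/m$ has bounded moments under (A2).

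\bigskip
{\bf Proof of Theorem \ref{thm:oracle}}.\ \
Write $Y=Y^0+e\ell^\top$, where $Y^0=\Theta+{\cal E}(I-\ell\ell^\top)$ is independent of $e\sim\Nc(0,I)$. Put $b=Y(Y^\top Y)^{-1}\ell$, so that $\eta_w=b^\top A_wy$. With $Y^0$ held fixed,
$$
dy=de,\qquad dP=(I-P)\,de\,b^\top+b\,de^\top(I-P).
$$
Since $Pb=b$, the Jacobian of $A_wy$ with respect to $e$ is
$$
J_w=A_w+\sum_{j=1}^r\Big[\eta_{w_{\ge j}}A_{w_{<j}}(I-P)+A_{w_{<j}}b\,\{(I-P)Q_{w_j}A_{w_{>j}}y\}^\top\Big].
$$
Every $A_w$ is a contraction. Therefore $\Vert J_w\Vert_F\le\sqrt N(1+2r|b||y|)$, and the rank-one terms contribute at most $r|b||y|$ to $\tr(Q_gJ_w)$.

Next, $|b|^2\le\ell^\top S_0^{-1}\ell$, which is the reciprocal of a $\chi^2_{\nu-k+1}$ variable independent of $\Theta$. We also have $|y|\le|\Theta\ell|+|e|$ and $E|\Theta\ell|^2\le c_1N$. Hence $E|b|^2|y|^2\le C$.

If a vector field $f$ and its weak derivative are square integrable, then
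$$
E\{e^\top f(e)-{\rm div}f(e)\}^2\le E|f|^2+E\Vert\nabla f\Vert_F^2
$$
(Stein, 1981; Bellec and Zhang, 2021). We apply this, given $Y^0$, to $f=Q_gA_wy$. This field is smooth outside the set on which $Y$ loses rank, an affine set of codimension at least two. Since $E(\hat\sigma^2-1)^2=2/\nu$, we obtain, for $g=0,\ldots,\bar n$,
\begin{equation}
\kappa_{g,w}=\hat\sigma^2\tr(Q_gA_w)+\sum_{j=1}^r\eta_{w_{\ge j}}t_{g,w_{<j}}+\epsilon_{g,w},\qquad E\epsilon_{g,w}^2\le C(r+1)^2m .
\label{eqn:stein}
\end{equation}

Subtract (\ref{eqn:kh}) from (\ref{eqn:stein}) with $g=0$. As $t_{0,\emptyset}\ge c_0\nu$ and all $|t_{g,w}|\le N$, this gives
$$
|\hat\eta_w-\eta_w|\le C|\epsilon_{0,w}|/m+C\sum_{j=2}^r|\hat\eta_{w_{\ge j}}-\eta_{w_{\ge j}}| .
$$
By induction on $r$, $E(\hat\eta_w-\eta_w)^2\le C^r/m$. It follows that $E(\hat\kappa_{g,w}-\kappa_{g,w})^2\le C^{r+1}m$ for every $g$. There are at most $(\bar n+1)^p$ words, and $C^p=m^{o(1)}$. Thus the vector of differences satisfies $E|\hat\kappa_g-\kappa_g|\le m^{1/2+o(1)}$. Finally,
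$$
\sup_{|c|\le m^{1/4}}|\hat L_g(c)-L_g(c)|\le2m^{1/4}|\hat\kappa_g-\kappa_g|+\big|m_g\hat\sigma^2-|e_g|^2\big|,
$$
and the last term has expectation $O(\sqrt m)$. This proves the first assertion. The second follows because $\hat c_g$ minimizes $\hat L_g$.
\hfill$\Box$

\bigskip
From now on we assume (A1)--(A3) and take $g=n_a$. For a function $\delta$ of $Y$ with values in $\mathbb R^{m_g}$, let $R(\delta)=E|\delta-e_g|^2/m_g$. Given $Y$, the vector $e_g$ is normal with mean $Y_g\Lambda^{-1}\ell$ and covariance $(1-q)I$. Hence
\begin{equation}
R(\delta)=1-q+E|\delta-Y_g\Lambda^{-1}\ell|^2/m_g .
\label{eqn:dec}
\end{equation}
We also have
\begin{equation}
\sqrt g\,(\hat\mu_a-\ell^\top\theta_a)=\xi_a^\top(e_g-\hat e_g)+\zeta_a,
\label{eqn:err}
\end{equation}
where $\zeta_a\sim\Nc(0,h_a)$ is the part of $\sqrt g\,\ell^\top\bar\varepsilon_a$ removed by $\Gamma_g\Gamma_g^\top$. It is independent of $(Y,e)$.

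For an orthogonal matrix $O$, the map $(Y_g,e_g)\mapsto(OY_g,Oe_g)$ preserves the joint distribution of $(Y,e)$. It rotates $\hat e_g$ and leaves $\hat L_g$ and $\hat\sigma^2$ unchanged. The direction of $e_g-\hat e_g$ is therefore uniform, and independent of $(|e_g-\hat e_g|,\hat L_g(\hat c_g),\hat\sigma^2)$. In particular,
\begin{equation}
r(\hat\mu_a)=h_a+(1-h_a)R(\hat e_g)=R(\hat e_g)+o(1),
\label{eqn:area}
\end{equation}
where we used $R(\hat e_g)\le R(0)+o(1)=1+o(1)$.

Regard $M_j=PQ_jP$ as an operator on the column space of $Y$. Then $M_jYu=Y(Y^\top Y)^{-1}S_ju$ for $u\in\mathbb R^k$, and $\sum_{j\ge0}M_j=I$. Theorem \ref{thm:oracle} implies that
\begin{equation}
R(\hat e_g)\le R\big(\{f(M_0,\ldots,M_{\bar n})y\}_g\big)+o(1)
\label{eqn:poly}
\end{equation}
for noncommutative polynomials $f$ of bounded degree with bounded coefficients.

\bigskip
{\bf Proof of Theorem \ref{thm:safe}}.\ \
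We first extend (\ref{eqn:poly}) to inverses. The smallest eigenvalue $\epsilon$ of $M_0$ is at least $\lambda_{\min}(S_0)/\lambda_{\max}(Y^\top Y)$. In operator norm,
$$
\Big\Vert M_0^{-1}-\sum_{j<J}(I-M_0)^j\Big\Vert\le\epsilon^{-1}(1-\epsilon)^J\le\epsilon^{-2}/J .
$$
Thus $(M_0^{-1}M_gy)_g$ is within $C\sqrt m/J$ in $L^2$ of a polynomial rule. Letting $m\to\infty$ and then $J\to\infty$, we may use this vector in (\ref{eqn:poly}). If $k/m\to0$, the same applies to $(M_g^{-1}M_0y)_g$.

The latter vector is $(\nu/m_g)\delta^{\rm pl}$. For a Wishart matrix $S$ with $n'$ degrees of freedom and scale $\Omega$, and a symmetric $A$,
$$
E[S^{-1}]=\Omega^{-1}/(n'-k-1),\qquad E[SAS]=n'(n'+1)\Omega A\Omega+n'\tr(A\Omega)\Omega .
$$
These formulas give $E[e_g^\top\delta^{\rm pl}]=m_gq$ and
$$
E|\delta^{\rm pl}|^2=(m_g/\nu)^2\,{\nu(\nu+1)q+\nu\,\tr\Lambda^{-1}\over m_g-k-1},
$$
which proves (\ref{eqn:plug}). When $k/m\to0$, the right side of (\ref{eqn:plug}) is $1-q+o(1)$. Together with (\ref{eqn:dec}) and (\ref{eqn:area}), this proves (2).

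For (1), put $\bar\lambda=\ell^\top\Lambda\ell=1/q^u$ and $V=\sum_r\ell_r^2(\lambda_r-\bar\lambda)^2$. Then
$$
q-q^u=\bar\lambda^{-2}\sum_r\ell_r^2(\lambda_r-\bar\lambda)^2/\lambda_r\le V .
$$
Let $\delta^\circ=(M_0^{-1}M_gy)_g=Y_gS_0^{-1}S_g\ell$. We have $E|\delta^\circ|^2\le Cm$ and
$$
E[(e_g-y_g/\bar\lambda)^\top\delta^\circ]=(\Lambda^{-1}\ell-\ell/\bar\lambda)^\top E[S_gS_0^{-1}S_g]\ell=-{m_g(m_g+1)V\over(\nu-k-1)\bar\lambda}.
$$
Since $R(y_g/\bar\lambda)=1-q^u$, a small enough constant $c'>0$ gives $R(y_g/\bar\lambda-c'V\delta^\circ)\le1-q^u-cV^2$. Now (1) follows from (\ref{eqn:area}) and the extension of (\ref{eqn:poly}).
\hfill$\Box$

\bigskip
Theorem \ref{thm:opt} needs three lemmas. The first collects known results. Part (i) is from Silverstein (1995). Part (ii) is from Bai, Miao and Pan (2007, proof of Theorem 1) and Rubio and Mestre (2011). Part (iii) is from Silverstein and Choi (1995).

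\begin{lem}
\label{lem:rmt}
Let $T$ be an $m\times k$ matrix with independent $\Nc_k(0,\Omega/m)$ rows, where $k/m\to\gamma\in(0,\infty)$. Suppose that the eigenvalues of $\Omega$ stay in a compact subset of $(0,\infty)$ and that their empirical distribution tends to $H$. For $z\in\Cp$, the equation
\begin{equation}
z=-{1\over\varphi}+\gamma\int{t\over1+t\varphi}H(dt)
\label{eqn:mp}
\end{equation}
has a unique solution $\varphi=\varphi(z)$ in $\Cp$, and the following statements hold.

{\rm (i)}\ The spectral distribution of $TT^\top$ converges in probability to the law with Stieltjes transform $\varphi$. Equivalently, $k^{-1}\tr(T^\top T-zI)^{-1}\to-z^{-1}\int(1+t\varphi)^{-1}H(dt)$.

{\rm (ii)}\ For bounded nonrandom vectors $u,u'$, in probability,
$$
u^\top(T^\top T-zI)^{-1}u'+z^{-1}u^\top(I+\varphi\Omega)^{-1}u'\to0 .
$$

{\rm (iii)}\ $\varphi$ extends continuously to $\Cp\cup(0,\infty)$, and the law in {\rm (i)} has density $\Im\varphi(x)/\pi$ on $(0,\infty)$.
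\end{lem}

Assume now (A4) and (\ref{eqn:lim}) with $\gamma>0$. Since $m_g=m-O(1)$, we write $m$ for $m_g$. Put $\rho=n-1=\lim\nu/m$, $W=S_0/m$, and
$$
T=Y_gS_0^{-1/2},\qquad\Omega=W^{-1/2}\Lambda W^{-1/2},\qquad u_j=W^{1/2}\Lambda^{-j}\ell\quad(j=0,1).
$$
Given $S_0$, the rows of $T$ are independent $\Nc_k(0,\Omega/m)$ vectors. Moreover, $y_g=\sqrt m\,Tu_0$ and $Y_g\Lambda^{-1}\ell=\sqrt m\,Tu_1$. The $(u_i,u_j)$ spectral measure of a symmetric matrix $A$ is the signed measure $u_i^\top1(A\in\cdot)u_j$.

\begin{lem}
\label{lem:spec}
{\rm (i)}\ The spectral distribution of $\Omega$ and its $(u_i,u_j)$ spectral measures converge in probability to nonrandom limits $H$ and $\Pi_{ij}$.

{\rm (ii)}\ Equation {\rm (\ref{eqn:omega})} has a unique solution in $\Cp$, namely $\omega=-z-(n-\gamma)/\varphi$, with $\varphi$ given by {\rm (\ref{eqn:mp})}. It extends continuously to $(0,\infty)$, and $\Sc=\{x>0:\Im\varphi(x)>0\}$.

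{\rm (iii)}\ The $(u_i,u_j)$ spectral measure of $T^\top T$ converges in probability to $\int\lambda^{-i-j}\mu_\lambda\,F_\ell(d\lambda)$. Here $\mu_\lambda$ is a positive measure which, on $\{x>0:\omega(x)\ne\lambda\}$, has the density
$$
p_\lambda(x)={(n-\gamma)\,\lambda\,(x\lambda+|\omega|^2)\,\Im\omega\over\pi x\,|x+\omega|^2\,|\lambda-\omega|^2}.
$$
\end{lem}

{\bf Proof of Lemma \ref{lem:spec}}.\ \
Let $\tilde W=\Lambda^{-1/2}W\Lambda^{-1/2}$ and $\tilde u_j=\Lambda^{1/2-j}\ell$. With $A=W^{1/2}\Lambda^{-1/2}$, we have $AA^\top=\Omega^{-1}$, $A^\top A=\tilde W$ and $u_j=A\tilde u_j$. Therefore $\Omega$ has the eigenvalues of $\tilde W^{-1}$, and for any function $f$,
\begin{equation}
u_i^\top f(\Omega)u_j=\tilde u_i^\top\tilde Wf(\tilde W^{-1})\tilde u_j .
\label{eqn:transfer}
\end{equation}
The matrix $\tilde W$ is a sample covariance matrix of $\nu$ observations with covariance $(\nu/m)\Lambda^{-1}$. Applying Lemma \ref{lem:rmt} to it proves (i).

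Let $\varphi_0$ be the function of Lemma \ref{lem:rmt} for $\tilde W$, extended to the lower half-plane by conjugation. For $\varphi\in\Cp$, put $\omega=-\rho\varphi_0(-\varphi)\in\Cp$. The equation that defines $\varphi_0(-\varphi)$ reads
\begin{equation}
-\varphi\omega=\rho+\gamma\int{\omega\over\lambda-\omega}F(d\lambda).
\label{eqn:l1}
\end{equation}
By Lemma \ref{lem:rmt}, $(\tilde W+\varphi I)^{-1}$ can be replaced by $\varphi^{-1}\Lambda(\Lambda-\omega I)^{-1}$ in bilinear forms and normalized traces. Since $\int t(1+t\varphi)^{-1}H(dt)=\lim k^{-1}\tr(\tilde W+\varphi I)^{-1}$, equation (\ref{eqn:mp}) becomes
\begin{equation}
-\varphi z=1-\gamma\int{\lambda\over\lambda-\omega}F(d\lambda).
\label{eqn:l2}
\end{equation}
Adding (\ref{eqn:l1}) and (\ref{eqn:l2}) gives $-\varphi(z+\omega)=n-\gamma$, and eliminating $\varphi$ gives (\ref{eqn:omega}).

Conversely, if $\omega\in\Cp$ solves (\ref{eqn:omega}), then $\varphi=-(n-\gamma)/(z+\omega)$ lies in $\Cp$ and satisfies (\ref{eqn:l1}) and (\ref{eqn:l2}). Uniqueness thus follows from Lemma \ref{lem:rmt}. Equation (\ref{eqn:mp}) excludes $\varphi(x)=0$ at $x>0$, so the rest of (ii) follows from Lemma \ref{lem:rmt}(iii).

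For (iii), apply Lemma \ref{lem:rmt}(ii) given $S_0$ and use (\ref{eqn:transfer}). Up to an error that vanishes in probability, the Stieltjes transform of the $(u_i,u_j)$ spectral measure of $T^\top T$ is
$$
-z^{-1}\tilde u_i^\top\{\tilde W-\varphi I+\varphi^2(\tilde W+\varphi I)^{-1}\}\tilde u_j .
$$
This tends to $\int\lambda^{-i-j}s_\lambda(z)F_\ell(d\lambda)$, where
$$
s_\lambda(z)=-{1\over z}\Big(\rho+{\lambda\varphi\omega\over\lambda-\omega}\Big)=-{\rho\over z}+{(n-\gamma)\lambda\omega\over z(z+\omega)(\lambda-\omega)} .
$$
For $\lambda$ in the support of $F_\ell$, repeat the calculation with $\ell$ replaced by eigenvectors of $\Lambda$ whose eigenvalues tend to $\lambda$. This shows that $s_\lambda$ is the Stieltjes transform of a positive measure $\mu_\lambda$. It extends continuously to each $x>0$ with $\omega(x)\ne\lambda$, and there $\Im s_\lambda(x)=\pi p_\lambda(x)$. Stieltjes inversion completes the proof.
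\hfill$\Box$

\bigskip
The next lemma is deterministic. It shows that, on a narrow band of singular values, an equivariant function with a moderate derivative is nearly a multiple of the distinguished vector. The commutator argument is modelled on Voiculescu's free Poincar\'e inequality; see Dabrowski (2010).

Write $T=\sum_j\sqrt{x_j}\,U_jV_j^\top$ for a singular value decomposition. For a set $J$ of indices, let $U_J$ and $V_J$ collect the corresponding singular vectors, and let $D_J={\rm diag}(\sqrt{x_j})_{j\in J}$. On $\mathbb R^J$, the superscript $\perp$ denotes projection on the orthogonal complement of $V_J^\top u_0$.

\begin{lem}
\label{lem:key}
Let $d:\mathbb R^{m\times k}\to\mathbb R^m$ be continuously differentiable. Suppose that $d(OTO')=Od(T)$ for all $T$ and all orthogonal $O,O'$ with $O'u_0=u_0$. Consider disjoint index sets $J$, each with at least $n_*\ge3$ elements, with $V_J^\top u_0\ne0$, and with singular values that differ by at most $\Delta$. Then
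$$
\sum_J|\{U_J^\top d(T)\}^\perp|^2\le{2\Delta^2\over n_*-2}\,\Vert\nabla d(T)\Vert_F^2 .
$$
\end{lem}

{\bf Proof of Lemma \ref{lem:key}}.\ \
Let $K$ be a skew-symmetric matrix on $\mathbb R^J$ with $KV_J^\top u_0=0$. Take $O=\exp(tU_JKU_J^\top)$ and $O'=\exp(-tV_JKV_J^\top)$, so that $O'u_0=u_0$. Differentiating the equivariance relation at $t=0$ gives
$$
U_JKU_J^\top d(T)=\nabla d(T)\big[U_J(KD_J-D_JK)V_J^\top\big].
$$
Sum the squared norms of both sides over a Frobenius-orthonormal basis of such matrices $K$. These matrices act on a space of dimension $|J|-1$, so the left side gives $(|J|-2)|\{U_J^\top d(T)\}^\perp|^2/2$.

The map $K\mapsto KD_J-D_JK$ has norm at most $\Delta$. The right side is therefore at most $\Delta^2$ times the squared Frobenius norm of $\nabla d(T)$ restricted to the subspace of matrices $U_JAV_J^\top$. These subspaces are orthogonal for different $J$, and summing over $J$ proves the lemma.
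\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:opt}}.\ \
By passing to subsequences we may assume (\ref{eqn:lim}). Then $q\to\int\lambda^{-1}F_\ell(d\lambda)$. If $\gamma=0$, then $\Sc$ is empty, and the result follows from Theorem \ref{thm:safe}(2) and $r^*\ge1-q$. Let $\gamma>0$, and put $p_{ij}(x)=\int\lambda^{-i-j}p_\lambda(x)F_\ell(d\lambda)$ for $x\in\Sc$. Formula (\ref{eqn:G}) can be written as
\begin{equation}
\Gc=\int_\Sc x\min_\beta\int(\beta-\lambda^{-1})^2p_\lambda(x)F_\ell(d\lambda)\,dx=\int_\Sc x\Big(p_{11}-{p_{01}^2\over p_{00}}\Big)dx .
\label{eqn:G2}
\end{equation}
The law in Lemma \ref{lem:rmt}(i) has positive mean, so the open set $\Sc$ is not empty. On $\Sc$ we have $p_\lambda>0$. Hence $\Gc>0$ exactly when $F_\ell$ is not a point mass.

Since $\hat\mu_a$ is invariant, it remains to bound $r(\hat\mu_a)$ from above and $r^*$ from below.

\medskip
{\it Step 1: the upper bound.}
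For a polynomial $f$, put $\beta(x)=f(x/(1+x))$. Since $Y^\top Y=S_0+S_g$, we have $\{f(M_g)y\}_g=\sqrt m\,T\beta(T^\top T)u_0$. The variables $|T\beta(T^\top T)u_0-Tu_1|^2$ have bounded second moments, and the norm of $T$ is bounded with probability tending to one. By (\ref{eqn:dec}), (\ref{eqn:poly}) and Lemma \ref{lem:spec},
\begin{equation}
\limsup\{R(\hat e_g)-(1-q)\}\le\iint x\{\beta(x)-\lambda^{-1}\}^2\mu_\lambda(dx)F_\ell(d\lambda).
\label{eqn:upper}
\end{equation}
The measure on the right has compact support. Polynomials in $x/(1+x)$ are thus dense in the corresponding $L^2$ space, and (\ref{eqn:upper}) holds for every bounded measurable $\beta$.

On $\Sc$, take $\beta(x)=p_{01}(x)/p_{00}(x)$, which lies in $[0,1]$. Outside $\Sc$, the function $\omega$ is real; take $\beta(x)=1/\omega(x)$ if $\omega(x)\ge1$, and $\beta(x)=0$ otherwise. By Lemma \ref{lem:spec}(iii), the restriction of $\mu_\lambda$ to $(0,\infty)\setminus\Sc$ is carried by $\{x:\omega(x)=\lambda\}$, where the integrand vanishes. The right side of (\ref{eqn:upper}) is therefore $\Gc$. By (\ref{eqn:area}), $r(\hat\mu_a)\le1-q+\Gc+o(1)$.

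\medskip
{\it Step 2: reduction of an invariant predictor.}
Under (A4), the contrasts that define $Y$ span the orthogonal complement of the covariate space. An invariant predictor thus has the form $\mu=\ell^\top\bar y_a-g^{-1/2}\delta_*(Y_0,Y_g)$, where $\delta_*(Y_0G,Y_gG)=\delta_*(Y_0,Y_g)$ whenever $G\ell=\ell$.

Choose orthogonal matrices $O_i$ such that $O_i^\top\xi_a/|\xi_a|$ is the $i$-th coordinate vector. Let $\delta$ have coordinates $\delta_*(Y_0,O_iY_g)/|\xi_a|$. Then $\delta$ has the same invariance, and $r(\mu)=h_a+(1-h_a)R(\delta)$, as in (\ref{eqn:area}). By (\ref{eqn:dec}), it is enough to prove that
\begin{equation}
\liminf E|m^{-1/2}\delta-Tu_1|^2\ge\Gc
\label{eqn:goal}
\end{equation}
for every sequence of such $\delta$.

Since $|Tu_1|^2\sim q\chi^2_m/m$ with $q\le1$, projecting $m^{-1/2}\delta$ on the ball of radius $2$ increases the expectation in (\ref{eqn:goal}) by at most $o(1)$. We therefore assume $|m^{-1/2}\delta|\le2$.

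Pass to a subsequence along which the lower limit is attained. Along a further subsequence, the convergence in Lemma \ref{lem:spec}(i) and the eigenvalue bounds for $W$ hold almost surely. By Fatou's lemma, it suffices to prove (\ref{eqn:goal}) conditionally on such a sequence of matrices $S_0$. We condition on $S_0$ from now on.

Write $Y_0=\tilde Y_0S_0^{1/2}$. The matrix $\tilde Y_0$ is uniformly distributed over matrices with orthonormal columns and is independent of $(S_0,Y_g)$. Averaging over it, define
$$
d_0(T)=m^{-1/2}E\,\delta(\tilde Y_0S_0^{1/2},TS_0^{1/2}).
$$
By Jensen's inequality, this does not increase the risk. If $O'$ is orthogonal and $O'u_0=u_0$, then $G=S_0^{-1/2}O'S_0^{1/2}$ fixes $\ell$. Hence $d_0(TO')=d_0(T)$.

\medskip
{\it Step 3: smoothing.}
Fix a small $\tau>0$, and let $T'$ have independent $\Nc_k(0,(\Omega-\tau I)/m)$ rows. Independently, let $O$ be a Haar orthogonal matrix and $Z$ a matrix of standard normal entries. Then $OT'+(\tau/m)^{1/2}Z$ has the distribution of $T$. Define
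$$
d(T')=E\big[O^\top d_0\big(OT'+(\tau/m)^{1/2}Z\big)\,\big|\,T'\big].
$$
This function has the equivariance required in Lemma \ref{lem:key}. By Jensen's inequality,
\begin{equation}
E|d(T')-T'u_1|^2\le E|d_0(T)-Tu_1|^2 .
\label{eqn:jensen}
\end{equation}
Moreover, $d(T')=E[\bar d(T'+(\tau/m)^{1/2}Z)\mid T']$, where $\bar d(T)=E[O^\top d_0(OT)\mid T]$ is bounded by $2$. So $d$ is smooth, and $\partial d/\partial T'_{ij}=(m/\tau)^{1/2}E[\bar d\,Z_{ij}\mid T']$. The $Z_{ij}$ are orthonormal, and Bessel's inequality gives
\begin{equation}
\Vert\nabla d\Vert_F^2\le4m/\tau\quad\text{everywhere}.
\label{eqn:grad}
\end{equation}

\medskip
{\it Step 4: the spectrum of $T'$.}
Let $\Kc\subset\Sc$ be a finite union of compact intervals of positive length. Let $\varphi_\tau$ solve (\ref{eqn:mp}) with $t-\tau$ in place of $t$. We claim that $\varphi_\tau\to\varphi$ uniformly on $\Kc$ as $\tau\to0$.

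For $x\in\Kc$, the point $\varphi(x)\in\Cp$ solves (\ref{eqn:mp}) with $z=x$. The right side of (\ref{eqn:mp}) is a nonconstant analytic function on $\Cp$, and its shifted version converges to it locally uniformly. Let $\tau\to0$ and $z\to x$ with $z\in\Cp$. By Hurwitz's theorem, the shifted equation has a root that tends to $\varphi(x)$. This root is eventually in $\Cp$, so by uniqueness it equals $\varphi_\tau(z)$. By Lemma \ref{lem:rmt}(iii), the convergence also holds for real $z\to x$. Compactness of $\Kc$ proves the claim.

In particular, $\Im\varphi_\tau$ is bounded below on $\Kc$ for small $\tau$. By Lemma \ref{lem:rmt}, the $(u_i,u_j)$ spectral measures of $T'^\top T'$ have limits whose densities near $\Kc$ are the continuous functions
$$
p^\tau_{ij}(x)={1\over\pi x}\int{(t-\tau)\,\Im\varphi_\tau(x)\over|1+(t-\tau)\varphi_\tau(x)|^2}\,\Pi_{ij}(dt).
$$
Here $p_{00}^\tau>0$, and $p^\tau_{ij}\to p_{ij}$ uniformly on $\Kc$ as $\tau\to0$.

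\medskip
{\it Step 5: the lower bound.}
Partition $\Kc$ into intervals with lengths between $\Delta$ and $2\Delta$. For each interval, let $J$ denote both the interval and the set of indices of the eigenvalues of $T'^\top T'$ that lie in it.

With probability tending to one, every $J$ contains at least $c_\Kc\Delta m$ indices and has $V_J^\top u_0\ne0$, where $c_\Kc>0$ does not depend on $\Delta$. The singular values within $J$ differ by at most $C_\Kc\Delta$. Lemma \ref{lem:key} and (\ref{eqn:grad}) then give, for large $m$,
\begin{equation}
\sum_J|\{U_J^\top d(T')\}^\perp|^2\le C_\Kc\Delta/\tau .
\label{eqn:small}
\end{equation}
For the target, $U_J^\top T'u_1=D_JV_J^\top u_1$. Hence, in probability,
\begin{align*}
\sum_J|(U_J^\top T'u_1)^\perp|^2
&=\sum_J\Big\{|D_JV_J^\top u_1|^2-{(u_0^\top V_JD_JV_J^\top u_1)^2\over|V_J^\top u_0|^2}\Big\}\\
&\to\sum_J\Big\{\int_Jxp^\tau_{11}\,dx-{(\int_J\sqrt x\,p^\tau_{01}\,dx)^2\over\int_Jp^\tau_{00}\,dx}\Big\}=:\Gc_{\Delta,\tau,\Kc}.
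\end{align*}
The projections for different $J$ are mutually orthogonal. The triangle inequality, (\ref{eqn:jensen}) and (\ref{eqn:small}) therefore yield
$$
\liminf\big(E|d_0(T)-Tu_1|^2\big)^{1/2}\ge\Gc_{\Delta,\tau,\Kc}^{1/2}-(C_\Kc\Delta/\tau)^{1/2}.
$$
As $\Delta\to0$, the last term vanishes and $\Gc_{\Delta,\tau,\Kc}\to\int_\Kc x\{p^\tau_{11}-(p^\tau_{01})^2/p^\tau_{00}\}dx$. Next let $\tau\to0$, and finally let $\Kc$ increase to $\Sc$. By (\ref{eqn:G2}), this proves (\ref{eqn:goal}). Thus $r^*\ge1-q+\Gc-o(1)$, which together with Step 1 completes the proof.
\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:ci}}.\ \
Put $s_a^2=h_a+(1-h_a)|\hat e_g-e_g|^2/m_g$. By (\ref{eqn:area}), $Es_a^2=gE(\hat\mu_a-\ell^\top\theta_a)^2$. Since $s_a^2\ge0$, taking the positive part in ${\rm mse}_a$ can only reduce the error in estimating $s_a^2$. Theorem \ref{thm:oracle} therefore gives
\begin{equation}
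E|g\,{\rm mse}_a-s_a^2|\le m^{-1/4+o(1)},
\label{eqn:cons}
\end{equation}
which proves the first assertion.

Given $Y$, the variable $|\hat e_g-e_g|^2/(1-q)$ has a noncentral $\chi^2_{m_g}$ distribution, and so is stochastically at least as large as a central one. If $\liminf(1-q)>0$, then $s_a^2$ is bounded away from zero with probability tending to one. By (\ref{eqn:cons}), $g\,{\rm mse}_a/s_a^2\to1$ in probability.

In (\ref{eqn:err}), $\zeta_a\to0$ in probability, and $\xi_a^\top(e_g-\hat e_g)=(1-h_a)^{1/2}|e_g-\hat e_g|\,U$, where $U$ is one coordinate of a uniform unit vector in $\mathbb R^{m_g}$. Since $\sqrt{m_g}\,U$ converges in distribution to $\Nc(0,1)$, so does $(\hat\mu_a-\ell^\top\theta_a)/\sqrt{{\rm mse}_a}$.
\hfill$\Box$

\section*{References}
\begin{description}
\item Acero, W., Morales, D. and Molina, I. (2026). Pseudo empirical best prediction of multiple characteristics in small areas. arXiv:2603.10136.
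\item arXiv:2612.42617. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality.
\item Bai, Z.D., Miao, B.Q. and Pan, G.M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. {\it Ann. Probab.}, 35, 1532--1572.
\item Battese, G.E., Harter, R.M. and Fuller, W.A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.}, 83, 28--36.
\item Bellec, P.C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. {\it Ann. Statist.}, 49, 1864--1903.
\item Dabrowski, Y. (2010). A note about proving non-$\Gamma$ under a finite non-microstates free Fisher information assumption. {\it J. Funct. Anal.}, 258, 3662--3674.
\item Datta, G.S., Day, B. and Basawa, I. (1999). Empirical best linear unbiased and empirical Bayes prediction in multivariate small area estimation. {\it J. Statist. Plann. Inference}, 75, 269--279.
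\item Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. {\it Biometrika}, 59, 335--347.
\item Fan, Z. and Johnstone, I.M. (2019). Eigenvalue distributions of variance components estimators in high-dimensional random effects models. {\it Ann. Statist.}, 47, 2855--2886.
\item Fuller, W.A. and Harter, R.M. (1987). The multivariate components of variance model for small area estimation. In {\it Small Area Statistics}, 103--123. Wiley.
\item Gavish, M., Leeb, W. and Romanov, E. (2022). Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices. arXiv:2211.00986.
\item Hayes, J.F. and Hill, W.G. (1981). Modification of estimates of parameters in the construction of genetic selection indices (`bending'). {\it Biometrics}, 37, 483--493.
\item Ito, T. and Kubokawa, T. (2018). Empirical best linear unbiased predictors in multivariate nested-error regression models. arXiv:1804.09940.
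\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. {\it Probab. Theory Related Fields}, 151, 233--264.
\item Lu, T., Goodhill, G.J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
\item Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. {\it Statist. Probab. Lett.}, 81, 592--602.
\item Semerjian, G. (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719.
\item Silverstein, J.W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. {\it J. Multivariate Anal.}, 55, 331--339.
\item Silverstein, J.W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. {\it J. Multivariate Anal.}, 54, 295--309.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, 9, 1135--1151.
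\item Xie, R. and Johnstone, I.M. (2026). Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.
\end{description}

\end{document}
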